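\documentclass[12pt,letterpaper]{amsart}
\usepackage{amssymb}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\inst}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[]{The local approximability of max-min linear programs on every family of networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a max-min LP, agents share bounded resources so as to maximise the benefit of the worst-off party. The best approximation ratio of a local (constant-time distributed) algorithm is known for worst-case networks. We determine it for every family of bounded-degree network topologies. The threshold equals the least load on the resources in a locally computable fractional cover of the parties. More precisely, on any family, any algorithm with ratio $\alpha$ and local horizon $r$ can be replaced by a weighted average of optimal solutions of local subproblems, with ratio $\alpha+\epsilon$ and horizon $O(r/\epsilon^4)$, where the weights depend on the topology alone. On symmetric networks the threshold is an isoperimetric constant; in particular, a Cayley graph admits a local approximation scheme if and only if its group is amenable. We also prove a zero--one law. For every metric space, either the networks of any bounded range in the space admit a local approximation scheme, or their threshold tends to that of worst-case networks as the range grows.
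\end{abstract}

\maketitle

\section{Introduction}

We study how the shape of a network limits the quality of local decisions. Flor\'een, Kaski, Musto and Suomela~\cite{FKMS} showed that local algorithms can approximate max-min LPs arbitrarily well on grids, but not on tree-like networks. This leaves the question of what can be achieved on a given family of networks, and by which algorithm. We answer it for all bounded-degree families.

\subsection{Max-min LPs and their topologies}

An instance has \emph{agents} $V$, \emph{resources} $I$, \emph{parties} $K$, and coefficients $a_{iv},c_{kv}\ge0$. The task is to
\begin{equation}\label{eq:lp}
\begin{aligned}
&\text{maximise } & \omega=\min_{k\in K}\sum_{v}c_{kv}x_v&\\
&\text{subject to } & \sum_v a_{iv}x_v&\le1 \quad\text{for each } i\in I,\qquad x\ge0.
\end{aligned}
\end{equation}
The support sets $V_i=\{v:a_{iv}>0\}$, $V_k=\{v:c_{kv}>0\}$, $I_v=\{i:a_{iv}>0\}$ and $K_v=\{k:c_{kv}>0\}$ are finite and nonempty. We write $\omega^*$ for the optimum. Countable instances are allowed, with infimum and supremum in place of minimum and maximum. An instance is \emph{bipartite} if $|I_v|=|K_v|=1$ for all $v$.

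The \emph{topology} of an instance is the bipartite graph $G$ on the nodes $I\cup K$ in which $i\sim k$ if $V_i\cap V_k\ne\emptyset$. It records which party can benefit from which resource. We write $B(u,s)$ for the ball of radius $s$ around a node $u$, and $N(S)$ for the set of resources adjacent to $S\subseteq K$.

All degrees are at most a constant $\Delta\ge2$. Each node numbers its edges with \emph{ports} $1,2,\dots$, and has a label from a fixed finite alphabet. The label tells whether the node is a resource or a party, and it may carry side information such as compass directions; without side information the topology is \emph{unlabelled}. A \emph{family} $\G$ is any nonempty set of such topologies. No closure properties are assumed.

\subsection{Local setting}

Nodes and agents have arbitrary distinct integer identifiers. Initially a node knows its identifier, label, ports, and its own row of coefficients. An algorithm has \emph{local horizon} $r\ge1$ if $x_v$ is a function of the part of $G$ within distance $r$ from $K_v$ and of the information held there. Distances in the communication hypergraph of~\cite{FKMS} give the same horizon up to a constant factor.

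An algorithm has \emph{approximation ratio} $\alpha$ on $\G$ if, on each instance with topology in $\G$, its output is feasible and gives each party at least $\omega^*/\alpha$. It may be designed for $\G$. The \emph{threshold} of $\G$ is the infimum of the ratios achieved with constant horizons. Threshold $1$ means that there is a \emph{local approximation scheme}.

The \emph{view} $[u]_s$ is the isomorphism type of the subgraph induced by $B(u,s)$, rooted at $u$, with the labels, ports and degrees of $G$. It contains neither identifiers nor coefficients. There are finitely many views of each radius. The \emph{position} of a node relative to $u$ is the lexicographically first port sequence of a shortest path from $u$ to it. Positions identify the nodes of any two balls with the same view, and at most $\Delta^{s+1}$ positions are possible within distance $s$.

\subsection{Local covers}\label{ssec:covers}

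A \emph{local cover} of radius $R\ge1$ for $\G$ assigns a weight $p(S)\ge0$ to each finite nonempty set $S$ of parties in each $G\in\G$, so that for every party $k$:
\begin{enumerate}
\item the sets $S\ni k$ of positive weight lie in $B(k,R)$, and these sets and their weights are determined by $[k]_R$;
\item $\sum_{S\ni k}p(S)\ge1$.
\end{enumerate}
Thus a local cover is a finite table. The \emph{load} of a resource $i$ is
\[
\sum_{S:\,i\in N(S)}p(S),
\]
and the load of the cover is the largest load of a resource in the family. Let $\Lambda_R(\G)$ be the infimum of the loads of local covers of radius $R$, and let
\[
\Lambda(\G)=\inf_R\Lambda_R(\G).
\]
Clearly $\Lambda_R$ is nonincreasing in $R$ and at least $1$. Covering by singletons gives $\Lambda_R\le\Delta$.

The view $[k]_{2R}$ determines whether the table gives each set $S\ni k$ the same weight at all its members, and $[i]_{R+1}$ determines the load of $i$. This gives a \emph{transfer principle}: if all radius-$2R$ views of a topology occur in $\G$, then a local cover of radius $R$ for $\G$ also applies to that topology, with no larger load.

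\subsection{Contributions}

Our main result is that
\[
\text{\emph{the threshold of every family $\G$ is exactly $\Lambda(\G)$.}}
\]
Section~\ref{sec:inapprox} proves the lower bound, by extracting a local cover from an arbitrary algorithm. For a fixed loss $\epsilon$ in the ratio, the horizon grows by only a constant factor. Section~\ref{sec:approx} gives the matching algorithm, which is a simple form of averaging. In Section~\ref{sec:symmetric} we evaluate $\Lambda$ on symmetric networks, and in Section~\ref{sec:zero-one} we prove the zero--one law for metric spaces.

The formula holds both for general and for bipartite instances on $\G$. We do not treat other promises about the support sets, and we do not decide when the threshold itself is attained.

\section{Applications}\label{sec:applications}

The motivating example of~\cite{FKMS,FHKS} is a two-tier sensor network. In its bipartite form, sensors are parties, relays are resources, and the topology consists of the radio links. Let $d_I$ and $d_K$ be the degrees of resources and parties. If the network is symmetric, Theorem~\ref{thm:symmetric} gives the threshold
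\begin{equation}\label{eq:iso}
\frac{d_I}{d_K}\,\inf_{S}\frac{|N(S)|}{|S|},
\end{equation}
where $S$ ranges over the finite nonempty sets of parties. The same value holds for sequences of finite networks that look like the given one up to larger and larger radii.

In a biregular tree the infimum is $d_K-1$, and we recover the known worst-case threshold $d_I(1-1/d_K)$ of~\cite{FHKS}.

Next, place a sensor at each vertex and a relay on each edge of a regular hyperbolic tiling with vertex degree $d$ and face degree $d'$. Then $2|N(S)|=d|S|+|\partial S|$, where $\partial S$ is the set of edges leaving $S$. H\"aggstr\"om, Jonasson and Lyons~\cite{HJL} proved that
\[
\inf_S\frac{|\partial S|}{|S|}=(d-2)\sqrt{1-\frac{4}{(d-2)(d'-2)}}.
\]
With seven triangles at each vertex, the threshold is therefore $1+\sqrt5/7$.

Finally, let $\Gamma$ be a group with a finite generating set $A\ni1$. Let each $g\in\Gamma$ be a processor which owns a resource and may use the resources at $gA$. The threshold is $\inf_S|SA|/|S|$. By F\o lner's criterion it equals $1$ if and only if $\Gamma$ is amenable. For example, cube-connected cycles look locally like the amenable group $\mathbb Z_2\wr\mathbb Z$. They admit a local approximation scheme, although their neighbourhoods grow exponentially.

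\section{Related work}

Papadimitriou and Yannakakis~\cite{PY} initiated the study of packing LPs with local information. Kuhn et al.~\cite{KMW} give local approximation schemes for bounded-degree packing and covering LPs with bounded coefficients. They also obtain schemes with logarithmic horizon by averaging solutions of subproblems.

Flor\'een et al.~\cite{FKMS} show that max-min LPs have no local approximation scheme in general, and that averaging over balls works well under bounded relative growth. If $|V_i|\le d_I$ and $|V_k|\le d_K$, the worst-case threshold is $d_I(1-1/d_K)$, for bipartite instances~\cite{FHKS} and in general~\cite{FKKS}. For relative growth $1+\delta$, the papers~\cite{FKMS,FHKS} place the threshold between $1+\delta/2$ and $1+(2+o(1))\delta$. All these lower bounds construct their own high-girth networks. Our lower bound has to work on whatever networks it is given. Balliu et al.~\cite{Balliu} show that taking expectations removes any quantum advantage for LPs; we use the same device to remove identifiers.

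The condition $\Lambda=1$ is a form of amenability. It is close to topological amenability~\cite{ADR} and to the uniform Borel amenability of Elek and Tim\'ar~\cite{ET}. Elek~\cite{Elek} uses related conditions to design local algorithms. Our duality argument is related to the flow characterisation of non-amenability by Block and Weinberger~\cite{BW} and to the passage between measured and topological amenability in~\cite{ADR}. Hutchcroft et al.~\cite{HRT} show that nearly efficient local coordination is possible exactly on hyperfinite families; they too extract distributions on nearby nodes from an arbitrary strategy. Hyperfiniteness is not the criterion for~\eqref{eq:lp}: finite trees are hyperfinite, yet they have the worst possible threshold.

We choose scales by an entropy increment argument, as in Tao's proof of the regularity lemma~\cite{Tao}. Section~\ref{sec:zero-one} uses mass transport~\cite{AL}, together with the idea that a small spectral radius yields a random forest of large degree. That idea comes from Pak and Smirnova-Nagnibeda~\cite{PS}, Gaboriau and Lyons~\cite{GL} and Thom~\cite{Thom}; Kun~\cite{Kun} has a version for expanders.

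\section{Inapproximability}\label{sec:inapprox}

\begin{theorem}\label{thm:lower}
Let $\G$ be any family, and let $0<\epsilon\le1$. If an algorithm with local horizon $r$ has approximation ratio $\alpha$ on $\G$, then
\[
\Lambda_R(\G)\le\alpha+\epsilon\qquad\text{for some }R\le C_\Delta\, r/\epsilon^4,
\]
where $C_\Delta$ depends only on $\Delta$. This holds even if the algorithm only handles bipartite instances with one agent per edge, $a_{iv}\in\{0,1\}$, and $c_{kv}$ in a finite set of rationals that depends only on $\Delta$ and $\epsilon$.
\end{theorem}

Letting $\epsilon\to0$, we see that no local algorithm has a ratio below $\Lambda(\G)$.

\subsection{Proof outline}

Think of each resource as one unit of a divisible good. We give the goods prices that sum to $1$, and let each party demand goods of a certain total price. The demands can be met within any ball of radius $r$, so a local algorithm must meet a $1/\alpha$ fraction of each. However, they sum to almost $\Lambda_R(\G)$.

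The difficulty is that prices and demands must be written into the coefficients, where the algorithm can read them. They might reveal something that views do not, such as the direction to the root of a deep tree. We therefore use estimates of the prices that are computed from views, at a radius where looking further barely changes the estimates. The following lemma collects what we need. We write $\pi_i$ for prices, $\theta_{ki}$ for estimated relative prices, and $b_k$ for relative demands.

\begin{lemma}\label{lem:witness}
Let $r\ge1$, $\delta>0$, $m=\lceil2\delta^{-2}\ln\Delta\rceil$ and $R=8m^2r$. There are a finite disjoint union $G$ of members of $\G$, a finitely supported probability distribution $\pi$ on its resources, an integer $t\ge r$, and, for each party $k$, a number $b_k\in[0,1]$ and a probability vector $(\theta_{ki})_{i\sim k}$, both determined by $[k]_t$, such that the following hold with $w_k=\sum_{i\sim k}\pi_i$.
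\begin{enumerate}
\item[(a)] For each $\phi\colon K\to[0,\infty)$ supported in a ball of radius $r$,
\[
\sum_k\phi_kb_k\le\cost(\phi):=\sum_i\max_{k\sim i}\phi_k\theta_{ki}.
\]
\item[(b)] $\sum_kw_kb_k\ge\Lambda_R(\G)-2\Delta\delta$.
\item[(c)] If $F_{ki}\in[-1,1]$ is determined by $[k]_{t+r}$ and the port of $i$ at $k$, then
\[
\Bigl|\sum_kw_k\sum_{i\sim k}\theta_{ki}F_{ki}-\sum_i\pi_i\sum_{k\sim i}F_{ki}\Bigr|\le\Delta\delta.
\]
\end{enumerate}
\end{lemma}

We prove the lemma in Sections~\ref{ssec:tools}--\ref{ssec:total}, and then deduce the theorem.

\subsection{Two tools}\label{ssec:tools}

\begin{lemma}\label{lem:levels}
Let $s\ge r$. Suppose that each party $k$ in $\G$ has a probability distribution $\mu_k$ on $B(k,r)$, determined by $[k]_s$. Then there is a local cover of radius $s+2r$ in which resource $i$ has load
\begin{equation}\label{eq:load}
\sum_u\max_{k\sim i}\mu_k(u).
\end{equation}
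\end{lemma}

\begin{proof}
For a node $u$ and $z>0$, let $S(u,z)=\{k:\mu_k(u)\ge z\}$. Let $p(S)$ be the sum over $u$ of the Lebesgue measure of $\{z>0:S(u,z)=S\}$. Then $\sum_{S\ni k}p(S)=\sum_u\mu_k(u)=1$. We have $i\in N(S(u,z))$ if and only if $z\le\max_{k\sim i}\mu_k(u)$, which gives~\eqref{eq:load}. If $k\in S(u,z)$, then $u\in B(k,r)$, and only parties in $B(k,2r)$ give mass to $u$. Hence the cover has radius $s+2r$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $Y$ be a random variable with at most $n$ values, and let $Z_0,\dots,Z_m$ be finitely valued random variables such that $Z_{j+1}$ determines $Z_j$. Then for some $j<m$,
\[
\E\bigl\|\Pr(Y\in\cdot\mid Z_{j+1})-\Pr(Y\in\cdot\mid Z_j)\bigr\|_1\le\sqrt{2\ln(n)/m}.
\]
\end{lemma}

\begin{proof}
The entropy of $Y$ given $Z_j$ is nonincreasing in $j$ and lies in $[0,\ln n]$. Hence some decrement is at most $\ln(n)/m$. This decrement is the expected Kullback--Leibler divergence between the two conditional laws. Apply the inequalities of Pinsker and Jensen.
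\end{proof}

\subsection{Prices}

Let $\lambda=\Lambda_R(\G)$, $\ell=2(r+1)m+r$ and $T=r+m\ell$. Note that $T+2r\le R$.

Consider all tables that assign to each radius-$T$ view of a party in $\G$ a probability distribution on the nodes within distance $r$ from its root. They form a compact convex set. The quantity~\eqref{eq:load} is a continuous convex function of the table, and it depends on $i$ only through $[i]_{T+1}$. By Lemma~\ref{lem:levels}, the maximum of these finitely many functions is always at least $\lambda$. By the minimax theorem, some convex combination of them is always at least $\lambda$.

Choose one resource to represent each view in this combination, and let $G$ be the disjoint union of the topologies containing them. The combination becomes a finitely supported distribution $\pi$ on the resources of $G$, and
\begin{equation}\label{eq:minimax}
\sum_i\pi_i\sum_u\max_{k\sim i}\mu_k(u)\ge\lambda
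\end{equation}
whenever the $\mu_k$ are probability distributions on $B(k,r)$ determined by $[k]_T$. Let $W=\sum_kw_k=\sum_i\pi_i\deg i$, so that $1\le W\le\Delta$.

\subsection{Estimated prices}

Choose an edge $ki$ of $G$ with probability $\pi_i/W$. Its party is then $k$ with probability $w_k/W$. Let $\theta^s_{k}=(\theta^s_{ki})_{i\sim k}$ be the conditional law of the port of the edge at its party, given that this party has the view $[k]_s$. For views of probability zero, take the uniform law.

Apply Lemma~\ref{lem:entropy} to this port and to the views of radii $r,r+\ell,\dots,T$. We obtain a radius $\rho$ with $r\le\rho\le T-\ell$ and
\begin{equation}\label{eq:stable}
\sum_kw_k\|\theta^{\rho+\ell}_k-\theta^\rho_k\|_1\le W\delta\le\Delta\delta.
\end{equation}
Set $\theta=\theta^\rho$ and $t=\rho+2(r+1)m$, so that $t+r=\rho+\ell$. For $F$ as in (c), conditioning on the view of radius $t+r$ gives
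\[
\sum_i\pi_i\sum_{k\sim i}F_{ki}=\sum_kw_k\sum_{i\sim k}\theta^{\rho+\ell}_{ki}F_{ki}.
\]
Together with~\eqref{eq:stable}, this proves (c).

\subsection{Demands}

A \emph{piece} is a pair $(u,\phi)$, where $u$ is a node of $G$ and $\phi\colon K\to[0,\infty)$ is supported in $B(u,r)$. Let $\mathcal V$ be the finite set of radius-$t$ views of parties in $G$. The \emph{mass} of a piece on $\nu\in\mathcal V$ is the sum of $\phi_k$ over the parties with $[k]_t=\nu$.

For $q\in\mathbb R^{\mathcal V}$, let $\Phi(q)$ be the infimum of $\sum_j\cost(\phi^j)$ over all finite lists of pieces $(u^j,\phi^j)$ whose total mass on each $\nu$ is at least $q_\nu$. The function $\Phi$ is finite, subadditive and positively homogeneous, and it vanishes if $q\le0$. Let $q^*_\nu$ be the sum of $w_k$ over the parties with $[k]_t=\nu$. By the Hahn--Banach theorem, there is a vector $b\in\mathbb R^{\mathcal V}$ with
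\[
b\cdot q\le\Phi(q)\ \text{ for all }q,\qquad b\cdot q^*=\Phi(q^*).
\]
Let $b_k$ be the entry of $b$ at $[k]_t$. Taking $q\le0$ shows that $b\ge0$. Taking for $q$ the masses of a single piece proves (a). Applying (a) to the indicator of one party gives $b_k\le\sum_i\theta_{ki}=1$. Since $\sum_kw_kb_k=\Phi(q^*)$, it remains to show that $\Phi(q^*)\ge\lambda-2\Delta\delta$.

\subsection{The total demand}\label{ssec:total}

Take any list of pieces $(u^j,\phi^j)$ with masses at least $q^*$. Decreasing entries does not increase the cost, so we may assume that the masses are exactly $q^*$.

Choose a pair $(j,k)$ with probability $\phi^j_k/W$. The view $[k]_t$ then has the same law as when $k$ is chosen with probability $w_k/W$. For $\rho\le s\le t$, let $\mu^s_k$ be the conditional law of the position of $u^j$ relative to the chosen party, given that this party has the view $[k]_s$. We regard $\mu^s_k$ as a distribution on $B(k,r)$; for views of probability zero, take the point mass at $k$.

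There are at most $\Delta^{r+1}$ positions, and the sequence of radii $\rho,\rho+2,\dots,t$ has $(r+1)m$ steps. Hence Lemma~\ref{lem:entropy} gives an $s$ with $\rho\le s\le t-2$ and
\begin{equation}\label{eq:centre}
\sum_kw_k\|\mu^{s+2}_k-\mu^s_k\|_1\le\Delta\delta.
\end{equation}

For an edge $ki$, let $A_{ki}$ consist of the nodes $u\in B(k,r)$ for which $k$ maximises $\mu^s_{k}(u)$ among the neighbours of $i$, with ties broken by the ports of $i$. For fixed $i$ these sets are disjoint, and
\[
\sum_u\max_{k\sim i}\mu^s_k(u)=\sum_{k\sim i}\mu^s_k(A_{ki}).
\]
All neighbours of $i$ lie in $B(k,2)$, so $A_{ki}$ is determined by $[k]_{s+2}$ and the port of $i$ at $k$. The same is true of $\theta_{ki}$. Therefore
\begin{align*}
\lambda
&\overset{\eqref{eq:minimax}}{\le}\sum_i\pi_i\sum_{k\sim i}\mu^s_k(A_{ki})
\overset{\text{(c)}}{\le}\sum_kw_k\sum_{i\sim k}\theta_{ki}\,\mu^s_k(A_{ki})+\Delta\delta\\
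&\overset{\eqref{eq:centre}}{\le}\sum_kw_k\sum_{i\sim k}\theta_{ki}\,\mu^{s+2}_k(A_{ki})+2\Delta\delta\\
&=\sum_j\sum_i\sum_{k\sim i}\phi^j_k\,\theta_{ki}\,\mathbf 1[u^j\in A_{ki}]+2\Delta\delta\\
&\le\sum_j\cost(\phi^j)+2\Delta\delta.
\end{align*}
The equality follows by conditioning the random pair $(j,k)$ on $[k]_{s+2}$. The last step holds because, for fixed $j$ and $i$, at most one $k$ contributes. This proves (b) and completes the proof of Lemma~\ref{lem:witness}.

\subsection{Construction of $\inst$ and $\inst_k$}

Let $\A$ be an algorithm as in Theorem~\ref{thm:lower}. Since $\Lambda_R\le\Delta$, we may assume $\alpha\le\Delta$. Apply Lemma~\ref{lem:witness} with $\delta=1/\lceil3\Delta^3/\epsilon\rceil$. Then $R\le C_\Delta r/\epsilon^4$. We continue to write $\lambda=\Lambda_R(\G)$.

Let $\theta'_{ki}$ and $b'_k$ be the least multiples of $\delta$ strictly larger than $\theta_{ki}$ and $b_k$. The instance $\inst$ has one variable $x_{ki}$ for each edge of $G$. The constraint of resource $i$ is $\sum_{k\sim i}x_{ki}\le1$, and the benefit of party $k$ is
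\[
\sum_{i\sim k}\frac{\theta'_{ki}}{b'_k}\,x_{ki}.
\]
For a party $k$, obtain $\inst_k$ from $\inst$ by changing all nonzero coefficients of the parties outside $B(k,r)$ to $1/\delta$. All these instances have topology exactly $G$ and obey the restrictions in the theorem. We run $\A$ separately on each member of $\G$ in the union $G$.

\subsection{A feasible solution of $\inst_k$}

First we claim that some feasible $x$ satisfies $\sum_{i\sim h}\theta_{hi}x_{hi}\ge b_h$ for all parties $h\in B(k,r)$. The demand vectors on these parties that can be met form a closed, convex, downward closed set. If $(b_h)$ were outside it, a separating hyperplane would give a $\phi\ge0$ supported in $B(k,r)$ with
\[
\sum_h\phi_hb_h>\max_{x\text{ feasible}}\sum_i\sum_{h\sim i}\phi_h\theta_{hi}x_{hi}=\cost(\phi).
\]
This contradicts (a).

Now put $\hat x_{hi}=(1-\Delta\delta)x_{hi}+\delta$ on every edge. This is feasible. A party $h\in B(k,r)$ has
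\[
\sum_{i\sim h}\theta'_{hi}\hat x_{hi}\ge(1-\Delta\delta)b_h+\delta\ge(1-\Delta\delta)b'_h,
\]
and every other party has benefit at least $1$. Hence the optimum of $\inst_k$ is at least $1-\Delta\delta$.

\subsection{The solution achieved by $\A$}

We first remove the identifiers. Fix a finite set of identifiers large enough for the nodes and agents of any ball of radius $r+1$. Replace the output of each agent by its mean over all injective assignments of these identifiers to the nodes and agents that it sees. The agents of any one row see only a common ball of radius $r+1$. A uniformly random injective assignment on this ball extends to the whole instance, and it restricts to a uniform one for each of these agents. The guarantees of $\A$ are linear inequalities, one for each row, so the means still satisfy them.

Let $x$ now be the output of the averaged algorithm on $\inst$. Then $x_{ki}\in[0,1]$. The coefficients at a party $h$ are determined by $[h]_t$, so $x_{ki}$ is determined by $[k]_{t+r}$ and the port of $i$. By (c) and feasibility,
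\begin{equation}\label{eq:supply}
\sum_kw_k\sum_{i\sim k}\theta_{ki}x_{ki}\le\sum_i\pi_i\sum_{k\sim i}x_{ki}+\Delta\delta\le1+\Delta\delta.
\end{equation}
The agents of $k$ cannot distinguish $\inst$ from $\inst_k$. Hence $\sum_i\theta'_{ki}x_{ki}\ge(1-\Delta\delta)b'_k/\alpha$, and so
\[
\sum_{i\sim k}\theta_{ki}x_{ki}\ge(1-\Delta\delta)\,b_k/\alpha-\Delta\delta.
\]
Multiply by $w_k$, sum over $k$, and use (b), \eqref{eq:supply} and $W\le\Delta$. This gives
\[
(1-\Delta\delta)(\lambda-2\Delta\delta)\le\alpha\,(1+\Delta\delta+\Delta^2\delta).
\]
Since $\alpha,\lambda\le\Delta$, we conclude that $\lambda\le\alpha+(2\Delta+2\Delta^2+\Delta^3)\delta\le\alpha+\epsilon$. This proves Theorem~\ref{thm:lower}.

The proof uses only the expected outputs. As in~\cite{Balliu}, it therefore also applies to randomised and quantum algorithms, even if the guarantee for each row holds only in expectation.

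\section{Approximability}\label{sec:approx}

The lower bound is matched by averaging local solutions, a method used earlier in~\cite{KMW,FKMS,FHKS}.

\begin{theorem}\label{thm:upper}
If $\G$ has a local cover of radius $R$ and load $\lambda$, then there is a deterministic algorithm with local horizon $R+1$ and approximation ratio $\lambda$ on $\G$. Consequently, the threshold of $\G$ is $\Lambda(\G)$.
\end{theorem}

\subsection{Algorithm}

For a finite set $S$ of parties, restrict~\eqref{eq:lp} to the parties in $S$, and fix $x_v=0$ whenever $K_v\cap S=\emptyset$. Let $x^S$ be the optimal solution of least Euclidean norm. Agent $v$ outputs
\begin{equation}\label{eq:average}
x_v=\frac1\lambda\sum_Sp(S)\,x^S_v.
\end{equation}
Only sets meeting $K_v$ contribute, and $x^S$ depends only on the rows of $S\cup N(S)$. Thus the horizon is $R+1$.

\subsection{Constraints}

The solution $x^S$ uses at most one unit of resource $i$, and none unless $i\in N(S)$. Hence
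\[
\sum_va_{iv}x_v\le\frac1\lambda\sum_{S:\,i\in N(S)}p(S)\le1.
\]

\subsection{Benefit}

Any feasible solution of~\eqref{eq:lp} restricts to a feasible solution of the subproblem, with the same benefits for the parties in $S$. So $x^S$ gives each $k\in S$ at least $\omega^*$, and
\[
\sum_vc_{kv}x_v\ge\frac1\lambda\sum_{S\ni k}p(S)\,\omega^*\ge\frac{\omega^*}{\lambda}.
\]
Together with Theorem~\ref{thm:lower}, this proves Theorem~\ref{thm:upper}.

\subsection{Below the threshold}\label{ssec:below}

We recall a standard choice of weights. Suppose that $\eta>0$ and $r$ satisfy
\begin{equation}\label{eq:tail}
\sum_{u\notin B(k,r)}e^{-\eta\, d(k,u)}\le\eta\qquad\text{for every party }k,
\end{equation}
where $d$ is the distance in the topology. Let $\mu_k(u)=e^{-\eta\, d(k,u)}/Z_k$ on $B(k,r)$, where $Z_k\ge1$ is the normalising constant. If $h$ is a neighbour of $i$ with the least $Z_h$, then $\max_{k\sim i}\mu_k(u)\le e^{2\eta}e^{-\eta\, d(h,u)}/Z_h$ for all $u$. Lemma~\ref{lem:levels} gives $\Lambda_{3r}\le e^{2\eta}(1+\eta)$.

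If the sizes of balls are bounded by a subexponential function of the radius, then for each $\eta$ some constant $r$ satisfies~\eqref{eq:tail}, and so $\Lambda=1$. If there are at most $n$ nodes, then $r=\lceil\eta^{-1}\ln(n/\eta)\rceil$ suffices.

\begin{corollary}
Let $\G$ be a family of finite topologies that is closed under taking subgraphs without isolated nodes (keeping the order of the ports). Suppose that the nodes know an upper bound $n$ on their number. The horizon needed for a fixed ratio $\alpha$ is $O(1)$ if $\alpha>\Lambda(\G)$, and $\Theta(\log n)$ if $1<\alpha<\Lambda(\G)$.
\end{corollary}

\begin{proof}
Only the lower bound remains. Let $\G_n$ consist of the members with at most $n$ nodes. An algorithm with horizon $r$ gives $\Lambda_R(\G_n)<\Lambda(\G)$ for some $R=O(r)$, by Theorem~\ref{thm:lower}. If $\Delta^{2R+2}\le n$, then all balls of radius $2R+1$ in $\G$ belong to $\G_n$. The transfer principle would then give $\Lambda_R(\G)<\Lambda(\G)$, which is impossible.
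\end{proof}

\section{Symmetric networks}\label{sec:symmetric}

\begin{theorem}\label{thm:symmetric}
Let $G$ be a connected unlabelled topology with degrees $d_I$ and $d_K$. Suppose that a group $\Gamma$ of automorphisms of the underlying graph has finite stabilisers and has the orbits $I$ and $K$. Then the family of all port numberings of $G$ has threshold~\eqref{eq:iso}. So does the family of all port numberings of finite graphs $G_1,G_2,\dots$, if every radius-$n$ ball of $G_n$ is isomorphic to a radius-$n$ ball of $G$, respecting centres and sides.
\end{theorem}

\begin{proof}
Fix a party $k_0$ and a resource $i_0$, with stabilisers $\Gamma_{k_0}$ and $\Gamma_{i_0}$. For a $\Gamma$-invariant function $F\ge0$ on $K\times I$,
\[
|\Gamma_{i_0}|\sum_iF(k_0,i)=\sum_{\gamma\in\Gamma}F(k_0,\gamma i_0)=|\Gamma_{k_0}|\sum_kF(k,i_0).
\]
Taking $F(k,i)=\mathbf 1[k\sim i]$ shows that $|\Gamma_{i_0}|/|\Gamma_{k_0}|=d_I/d_K$. For invariant weights $p$, let $F(k,i)$ be the sum of $p(S)/|S|$ over the sets with $k\in S$ and $i\in N(S)$. We obtain
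\begin{equation}\label{eq:symload}
\sum_{S:\,i_0\in N(S)}p(S)=\frac{d_I}{d_K}\sum_{S\ni k_0}p(S)\frac{|N(S)|}{|S|}.
\end{equation}
Averaging a local cover over independent uniform port numberings gives invariant weights that cover each party and have no larger load. By~\eqref{eq:symload}, the load is at least~\eqref{eq:iso}.

Conversely, fix a finite set $S_0$ of parties. Give equal weights to its images under all side-preserving automorphisms of $G$, scaled so that each party is covered with total weight $1$. By~\eqref{eq:symload}, the load is $d_I|N(S_0)|/(d_K|S_0|)$. To see that this cover is local, let $s$ be the diameter of $S_0$. The ball $B(k_0,s)$ has finitely many rooted automorphisms. By K\H onig's lemma, one that extends to every larger ball extends to $G$. So for some $R$, every rooted automorphism of $B(k_0,R)$ agrees on $B(k_0,s)$ with an automorphism of $G$. Hence $[k]_R$ determines the images of $S_0$ that contain $k$.

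For the sequence $G_n$, both bounds follow from the transfer principle. All views of $G$ occur in the sequence, and for large $n$ all radius-$2R$ views of $G_n$ occur in $G$. To handle the finitely many remaining graphs, cover each component below a fixed size by a single set.
\end{proof}

\section{A zero--one law}\label{sec:zero-one}

The reason for studying bounded growth in~\cite{FKMS} was that real networks lie in a physical space and have radios of bounded range. We now consider an arbitrary nonempty metric space $M$. A topology has \emph{range} $L$ in $M$ if its nodes can be mapped to $M$ so that adjacent nodes are at distance at most $L$ and each ball of radius $1$ receives at most $L$ nodes. For $L,d_I,d_K\ge2$, let $\G_M(L,d_I,d_K)$ consist of all finite unlabelled topologies of range $L$ whose resources and parties have degrees at most $d_I$ and $d_K$.

\begin{theorem}\label{thm:zero-one}
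For every metric space $M$, exactly one of the following holds.
\begin{enumerate}
\item[(i)] For all $L,d_I,d_K\ge2$, the family $\G_M(L,d_I,d_K)$ admits a local approximation scheme.
\item[(ii)] For all $d_I,d_K\ge2$, the threshold of $\G_M(L,d_I,d_K)$ tends to $d_I(1-1/d_K)$ as $L\to\infty$.
\end{enumerate}
\end{theorem}

Euclidean spaces satisfy (i), by Section~\ref{ssec:below}. The hyperbolic plane satisfies (ii), by the tiling in Section~\ref{sec:applications}. No symmetry of $M$ is assumed in the theorem.

\subsection{Proof outline}

For every $\epsilon>0$, there is a local algorithm with ratio $d_I(1-1/d_K)+\epsilon$ on all bipartite instances with $|V_i|\le d_I$ and $|V_k|\le d_K$ \cite[Theorem~1]{FHKS}. By Theorem~\ref{thm:lower}, this implies $\Lambda(\G_M(L,d_I,d_K))\le d_I(1-1/d_K)$. These values are nondecreasing in $L$.

Suppose that (i) fails, so that some family $\G$ of range $L_0$ and maximum degree $\Delta$ has $\lambda=\Lambda(\G)>1$. Fix any $d_I,d_K\ge2$; we must prove the lower bound in (ii). We take a limit of the objects in Lemma~\ref{lem:witness}, and turn the gap $\lambda>1$ into a spectral gap. A high power of the resulting matrix gives a random forest of large degree whose edges join places with nearly equal prices. Splitting its nodes gives the required topologies.

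\subsection{A limit of the hard instances}

Apply Lemma~\ref{lem:witness} with $\delta=1/r$, for $r=1,2,\dots$. Mark each party $k$ with $b_k$ and $(\theta_{ki})_{i\sim k}$, choose a root party $o$ with probability $w_o/W$, and keep its component. Connected rooted marked topologies form a compact metrisable space, in which convergence means convergence of every ball around the root together with its marks. Pass to a subsequence along which $W$ converges and the laws converge weakly. From now on, $\E$ refers to the limit law.

Almost surely, all views of the limit occur in $\G$, each $(\theta_{ki})_i$ is a probability vector, and
\begin{equation}\label{eq:hall}
\sum_k\phi_kb_k\le\sum_i\max_{k\sim i}\phi_k\theta_{ki}\qquad\text{for all finitely supported }\phi\ge0.
\end{equation}
Indeed, on any fixed ball around the root these are closed conditions that hold for all large $r$. Let $\sigma_k=\sum_{i\sim k}\theta_{ki}/\deg i$. Part (c) with $F_{ki}=1/\deg i$ gives $\sum_kw_k\sigma_k\to1$. With (b), this yields
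\begin{equation}\label{eq:gap}
\E\,b_o\ge\lambda\,\E\,\sigma_o>0.
\end{equation}

A \emph{step} is a triple $(k,i,k')$ with $k\sim i\sim k'$; we allow $k=k'$. For every nonnegative Borel function $F$ of a marked topology with a distinguished step,
\begin{equation}\label{eq:steps}
\E\sum_{(o,i,k')}\theta_{oi}F(o,i,k')=\E\sum_{(o,i,k')}\theta_{oi}F(k',i,o).
\end{equation}
To see this, let $F$ be continuous and depend on a bounded ball. By (c), before taking the limit both sides are within $O(1/r)$ of $W^{-1}\sum_i\pi_i\sum_{k,k'\sim i}F(k,i,k')$. Such functions are dense among continuous functions. The two sides of~\eqref{eq:steps} therefore define the same finite Borel measure.

\subsection{A matrix of small norm}

Fix $0<\eta\le1$ with $1+\eta<\lambda$, and let $\beta=1+1/\eta$. For real numbers $\zeta_1,\dots,\zeta_d$ and each $j$, we have $\zeta_1^2\le(1+\eta)\zeta_j^2+\beta(\zeta_1-\zeta_j)^2$. Average over $j$, and bound the last term by the sum over all pairs. By symmetry,
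\[
\max_j\zeta_j^2\le\frac{1+\eta}{d}\sum_j\zeta_j^2+\beta\Bigl(d\sum_j\zeta_j^2-\Bigl(\sum_j\zeta_j\Bigr)^2\Bigr).
\]
Let $f$ be a finitely supported real function on the parties. Apply~\eqref{eq:hall} to $\phi=f^2$, and use this bound at each resource $i$ for the numbers $\sqrt{\theta_{ki}}f_k$. Rearranging gives
\begin{equation}\label{eq:form}
\sum_i\Bigl(\sum_{k\sim i}\sqrt{\theta_{ki}}\,f_k\Bigr)^2+\sum_ky_kf_k^2\le(\Delta+1)\sum_kf_k^2,
\end{equation}
where
\[
y_k=\Delta+1-\sum_{i\sim k}\theta_{ki}\deg i+\frac{b_k-(1+\eta)\sigma_k}{\beta}\ge1-\eta\ge0.
\]

We define \emph{arcs} between parties, each with a \emph{weight} $h$ and a \emph{gain} $g$. Each step $(k,i,k')$ with $\theta_{ki}\theta_{k'i}>0$ is an arc from $k$ to $k'$, with
\[
h=\frac{\sqrt{\theta_{ki}\theta_{k'i}}}{\Delta+1},\qquad g=\frac{\theta_{ki}}{\theta_{k'i}}.
\]
Each party $k$ has one more loop, with $h=y_k/(\Delta+1)$ and $g=1$. Reversing an arc preserves its weight and inverts its gain. Let $H(k,k')$ be the total weight of the arcs from $k$ to $k'$. The matrix $H$ is symmetric and has nonnegative entries, and~\eqref{eq:form} says that $\langle f,Hf\rangle\le\langle f,f\rangle$. Hence its norm on $\ell^2$ is at most $1$, and
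\begin{equation}\label{eq:entries}
H^n(k,k')\le1\qquad\text{for all }n,k,k'.
\end{equation}

Put $z=h\sqrt g$, so that an arc $(k,i,k')$ has $z=\theta_{ki}/(\Delta+1)$. Equation~\eqref{eq:steps} with $F(k,i,k')=\mathbf 1[\theta_{k'i}=0]$ shows that, almost surely, every step $(o,i,k')$ with $\theta_{oi}>0$ is an arc. By~\eqref{eq:gap},
\[
\kappa:=\E\sum_{a\text{ from }o}z(a)=1+\frac{\E\,[b_o-(1+\eta)\sigma_o]}{\beta(\Delta+1)}>1.
\]
Delete all arcs with $|\ln g|>J$, and redefine $H$ and $\kappa$ accordingly. By monotone convergence, we can fix $J$ so that $\kappa>1$ still holds. The symmetry of $H$ and~\eqref{eq:entries} are preserved.

\subsection{Balanced walks}

Extend $h$, $g$ and $z$ multiplicatively to walks of arcs. Write $P_j$ for the party reached after $j$ arcs of a walk $P$, and $P_{\le j}$ for the walk formed by these $j$ arcs. For each nonnegative Borel function $F$ of a marked topology with a distinguished walk of some fixed length at least $j$,
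\begin{equation}\label{eq:transport}
\E\sum_{P:\,P_j=o}F(P)=\E\sum_{P:\,P_0=o}g(P_{\le j})F(P).
\end{equation}
For a single arc, this is~\eqref{eq:steps} applied to the function that equals $F(k,i,k')/\theta_{k'i}$ on arcs and zero on other steps; the extra loops contribute equally to both sides. The general case follows by moving the root back one arc at a time.

Let $\bar P$ be the reverse of $P$. For walks $P',P''$ from the same party, we have $g(\bar P')z(P')z(P'')=z(\bar P'P'')$. Hence~\eqref{eq:transport} gives, for each $\chi\ge0$,
\begin{equation}\label{eq:square}
\E\sum_{P',P''}z(P')z(P'')\,\chi(\bar P'P'')=\E\sum_Pz(P)\chi(P).
\end{equation}
Here all walks start at $o$, the walks $P',P''$ have length $n$, and $P$ has length $2n$. Let $Z_n$ be the sum of $z$ over the walks of length $n$ from $o$. Taking $\chi=1$ gives $\E Z_{2n}=\E Z_n^2\ge(\E Z_n)^2$. So $\E Z_n\ge\kappa^n$ if $n$ is a power of $2$, which we assume from now on.

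Fix $\epsilon>0$, and call a walk \emph{balanced} if $|\ln g|\le\epsilon$. Divide the walks of length $n$ from $o$ into at most $2nJ/\epsilon+1$ classes, within each of which $\ln g$ varies by at most $\epsilon$. If $P'$ and $P''$ are in the same class, then $\bar P'P''$ is balanced. By~\eqref{eq:square} and the Cauchy--Schwarz inequality, the expected sum of $z$ over balanced walks of length $2n$ from $o$ is at least $\kappa^{2n}/(2nJ/\epsilon+1)$.

A \emph{link} is a balanced walk of length $2n$ with distinct ends. On balanced walks $h\ge e^{-\epsilon/2}z$, and by~\eqref{eq:entries} the closed walks of length $2n$ at $o$ have total weight at most $1$. Therefore
\begin{equation}\label{eq:links}
Q_n:=\E\sum_{\text{links }P\text{ from }o}h(P)\ge\frac{e^{-\epsilon/2}\kappa^{2n}}{2nJ/\epsilon+1}-1\longrightarrow\infty.
\end{equation}

\subsection{A forest of large degree}

Select each link $P$ independently with probability $h(P)/6$, and regard it as a directed edge between its ends. Then delete every selected link that lies on a cycle of selected links. Here directions are ignored, and two parallel links form a cycle. What remains is a forest.

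The expected number of selected links between $k$ and $k'$, in either direction, is at most $H^{2n}(k,k')/3$. Given that a link from $k$ to $k'$ is selected, it is deleted only if other selected links form a simple path from $k$ to $k'$. By~\eqref{eq:entries}, this has probability at most
\[
\sum_{j\ge1}3^{-j}H^{2nj}(k,k')\le\frac12.
\]
Let $D^+$ and $D^-$ be the outdegree and indegree of $o$ in the forest, and let $D=\E D^+$, where $\E$ now includes the selection. We have shown that $D\ge Q_n/12$.

We turn the forest into a topology $\T$ whose edges are the remaining links. Call the parties of the limit topology \emph{sites}. At each site, divide the outgoing links into groups of size $d_K$ and at most one smaller group; each group is a party of $\T$. Divide the incoming links likewise into groups of size $d_I$; each is a resource of $\T$. The groups and their ports follow a fixed ordering of the port sequences of the walks, as seen from the site. Thus the construction does not depend on the root. Splitting nodes creates no cycles, so $\T$ is a forest.

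The number of nodes of $\T$ at a site is bounded in terms of $n$ and $\Delta$, and adjacent nodes are at sites at most $4n$ edges apart. All views of the limit topology occur in $\G$, whose members have range $L_0$. Hence there is a constant $L=L(n,\Delta,L_0)$ such that, almost surely, every finite subtree of $\T$ has range $L$ in $M$. In particular, all views of $\T$ occur in $\G_M(L,d_I,d_K)$.

\subsection{The load of a cover}

Take any local cover $p$ for $\G_M(L,d_I,d_K)$, with load $\lambda'$. By the transfer principle it applies to $\T$.

Let $S$ be a finite set of parties of $\T$. Root each tree of the forest induced by $S\cup N(S)$ at a party, and give each resource to its parent. Each $k\in S$ then receives at least $\deg k-1$ units. Among the fractional allocations of $N(S)$ to $S$ along edges with this property, let $x^S$ have the least Euclidean norm. Average as in~\eqref{eq:average}, with $\lambda'$ in place of $\lambda$. In the resulting $x$, each resource gives at most $1$, and each party $k$ receives at least $(\deg k-1)/\lambda'$.

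Let $X^+$ and $X^-$ be the sums of $x$ over the outgoing and incoming links at $o$. This site has at most $D^+/d_K+1$ parties and $D^-/d_I+1$ resources, so
\[
X^+\ge\frac{(1-1/d_K)D^+-1}{\lambda'},\qquad X^-\le\frac{D^-}{d_I}+1.
\]
All links are balanced. Averaging over the selection and applying~\eqref{eq:transport} with $j=2n$ therefore gives $\E D^-\le e^\epsilon D$ and $\E X^-\ge e^{-\epsilon}\E X^+$. Combining these inequalities, we obtain
\[
\lambda'\ge e^{-\epsilon}\,\frac{(1-1/d_K)D-1}{e^\epsilon D/d_I+1}.
\]
The right-hand side does not depend on the cover, so it is a lower bound on $\Lambda(\G_M(L,d_I,d_K))$. By~\eqref{eq:links}, it tends to $e^{-2\epsilon}d_I(1-1/d_K)$ as $n\to\infty$. Since $\epsilon$ was arbitrary, (ii) holds. This completes the proof of Theorem~\ref{thm:zero-one}.

\begin{thebibliography}{99}

\bibitem{AL} D.~Aldous and R.~Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.}, 12:1454--1508, 2007.

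\bibitem{ADR} C.~Anantharaman-Delaroche and J.~Renault. \emph{Amenable Groupoids}. L'Enseignement Math\'ematique, Geneva, 2000.

\bibitem{Balliu} A.~Balliu, C.~Coupette, A.~Cruciani, F.~d'Amore, M.~Equi, H.~Lievonen, A.~Modanese, D.~Olivetti, and J.~Suomela. New limits on distributed quantum advantage: dequantizing linear programs. arXiv:2506.07574, 2025.

\bibitem{BW} J.~Block and S.~Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. \emph{J. Amer. Math. Soc.}, 5:907--918, 1992.

\bibitem{Elek} G.~Elek. Qualitative graph limit theory. Cantor dynamical systems and constant-time distributed algorithms. arXiv:1812.07511, 2018.

\bibitem{ET} G.~Elek and \'A.~Tim\'ar. Uniform Borel amenability. arXiv:2408.12565, 2024.

\bibitem{FHKS} P.~Flor\'een, M.~Hassinen, P.~Kaski, and J.~Suomela. Tight local approximation results for max-min linear programs. In \emph{Proc. Algosensors}, 2008. arXiv:0804.4815.

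\bibitem{FKKS} P.~Flor\'een, J.~Kaasinen, P.~Kaski, and J.~Suomela. An optimal local approximation algorithm for max-min linear programs. In \emph{Proc. SPAA}, 2009. arXiv:0809.1489.

\bibitem{FKMS} P.~Flor\'een, P.~Kaski, T.~Musto, and J.~Suomela. Approximating max-min linear programs with local algorithms. In \emph{Proc. IPDPS}, 2008. arXiv:0710.1499.

\bibitem{GL} D.~Gaboriau and R.~Lyons. A measurable-group-theoretic solution to von Neumann's problem. \emph{Invent. Math.}, 177:533--540, 2009.

\bibitem{HJL} O.~H\"aggstr\"om, J.~Jonasson, and R.~Lyons. Explicit isoperimetric constants and phase transitions in the random-cluster model. \emph{Ann. Probab.}, 30:443--473, 2002.

\bibitem{HRT} T.~Hutchcroft, O.~Rospuskova, and O.~Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.

\bibitem{KMW} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. The price of being near-sighted. In \emph{Proc. SODA}, pages 980--989, 2006.

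\bibitem{Kun} G.~Kun. Expanders have a spanning Lipschitz subgraph with large girth. arXiv:1303.4982, 2013.

\bibitem{PS} I.~Pak and T.~Smirnova-Nagnibeda. On non-uniqueness of percolation on nonamenable Cayley graphs. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 330:495--500, 2000.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. Linear programming without the matrix. In \emph{Proc. STOC}, pages 121--129, 1993.

\bibitem{Tao} T.~Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.}, 1:8--28, 2006.

\bibitem{Thom} A.~Thom. The expected degree of minimal spanning forests. arXiv:1306.0303, 2013.

\end{thebibliography}

\end{document}
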